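# Sparse Parameter Recovery from Marginal Histograms: What Higher Order Moments Are Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated data are usually published one variable at a time, as means, higher moments or histograms for each group. A sparse linear model can be recovered from the means, but it has been unclear what the other summaries add. We settle this for independent Gaussian features, treating marginal moments of all orders at once. Consider groups of size $n$, a parameter with $s\ge2$ comparable nonzero entries out of $d$, and noise level $\sigma$. We find a phase transition at $\sigma=n^{-(s-1)}$. Above this level, all higher order moments of a group together carry only $O(1/s)$ nats. They do not reduce the number of groups needed, even by a constant factor. They do remove ecological bias: if every group has its own unknown intercept, so that the means are useless, then $\Theta(s^2\log(ed/s)+s^3)$ groups are necessary and sufficient, and variances and third moments attain this bound. Below the transition the information grows polynomially in $n$, and a single group identifies the parameter. The main tool is a uniform bound on the expected inverse characteristic polynomial of a sum of random permutation matrices.

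## 1. Introduction

Hospitals, census offices and sensor networks often withhold individual records and publish summaries for groups. Each summary typically describes one variable. A reader can learn how age, length of stay and charges are distributed in a hospital, but not which values belong to the same patient.

Bhowmik, Ghosh and Koyejo [2016] showed that a sparse linear model survives this kind of release. Group means satisfy the same linear equation as individuals, so compressed sensing applies to them. These authors also reported that second moments cannot be guaranteed to help. They suggested that the same might hold at higher orders, and left the use of higher moments as an open direction.

There are two reasons to pursue it. First, when features are known for each individual, a histogram of the targets becomes very informative at low noise [Gong et al. 2026], and one might expect the same when the features are aggregated too. Second, regression on means fails if groups differ in unrecorded ways that affect the target. This is the ecological fallacy [Robinson 1950], and a remedy has to use something other than the means.

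We therefore ask: *when every variable is aggregated separately, what can be learned from all of its moments that cannot be learned from the first?* Our contributions are as follows.

1. We bound the information in all higher order moments by $O(1/s)$, down to a noise level of about $n^{-(s-1)}$. We compute its exact limit and show that the exponent $s-1$ is sharp.
2. For groups with a common intercept, we show that means and complete histograms have the same sharp threshold for the number of groups.
3. For groups with arbitrary intercepts, we determine the number of groups needed up to a constant factor and give a linear-time estimator that attains it.
4. Below the critical noise level, we recover the parameter from one group.

## 2. Parameter Recovery from Marginal Tables

There are $k$ groups of $n$ independent individuals. Individual $a$ of group $j$ has

$$x_{ja}\sim N(\mu_j,I_d),\qquad y_{ja}=\alpha_j+x_{ja}^\top\beta+\sigma\epsilon_{ja},\qquad \epsilon_{ja}\sim N(0,1), \tag{1}$$

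with noise independent of the features. We normalize $\|\beta\|_2=1$ and take $\sigma\le1$ to be known. The *marginal table* of a group lists, for each of the $d+1$ variables, the unordered collection of its $n$ values. Every marginal moment, quantile and histogram is a function of the table, so a lower bound for tables covers all of them.

**Definition 2.1.** *Fix $\kappa\ge1$ and let $s\ge2$. The class $\mathcal B_s$ consists of the unit vectors with exactly $s$ nonzero entries, each satisfying $1/(\kappa s)\le\beta_i^2\le\kappa/s$. The subclass $\mathcal F_s$ consists of those with entries in $\{0,\pm s^{-1/2}\}$.*

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$.

### 2.1. Means and Shapes

A table splits into two independent parts. The first is the vector of sample means, which obeys

$$\hat\nu_j=\alpha_j+\hat\mu_j^\top\beta+\sigma\bar\epsilon_j. \tag{2}$$

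The second is the table of the centered variables, which we call the *shape*. It encodes all central moments. Its law $P_\beta$ does not depend on $\mu_j$ or $\alpha_j$.

### 2.2. The Information in a Shape

Let $P_0$ be the product of the laws of the $d+1$ centered columns. It does not depend on $\beta$. Define

$$\mathcal I(\beta)=\mathrm{KL}(P_\beta\,\|\,P_0).$$

This is the mutual information between the shape of the target and the shapes of the features. Given $\beta$, the shapes are independent of each other and of the means. Hence, for every prior,

$$I(\beta;\text{tables})\le I(\beta;\text{means})+k\,\mathbb E\,\mathcal I(\beta). \tag{3}$$

## 3. Parameter Recovery from Higher Order Moments

The results depend on the noise through

$$\Gamma=\frac{\sqrt{\log(ns)}}{\sigma}\Big(\frac en\Big)^{s-1}.$$

If $\sigma\ge n^{-(1-\varepsilon)(s-1)}$ and $n$ is large in terms of $\varepsilon$ alone, then $\Gamma\le s^{-2}$. All proofs appear in the supplement.

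### 3.1. The Phase Transition

**Theorem 3.1 (Main result 1).**

*(a) For all $n\ge8$, $s\ge2$, $0<\sigma\le1$ and $\beta\in\mathcal B_s$,*
$$\mathcal I(\beta)\le C\,(1/s+\Gamma).$$

*(b) Fix $\beta\in\mathcal B_s$. If $n\to\infty$, $\sigma\to\sigma_\infty\in[0,1]$ and $\Gamma\to0$, then*
$$\mathcal I(\beta)\to-\frac12\sum_{\ell\ge2}\log\Big(1-\frac{\sum_i\beta_i^{2\ell}}{(1+\sigma_\infty^2)^\ell}\Big).$$

*(c) Fix $\beta\in\mathcal B_s$. There is $c_\beta>0$ such that, for large $n$ and $n^{-s}\le\sigma\le n^{-(s-1)}$,*
$$\mathcal I(\beta)\ge c_\beta\,\sigma^{-1}n^{-(s-1)}-s\log n-1 .$$

For fixed $\beta$ and $\sigma=n^{-\gamma}$, the information therefore has a finite limit when $\gamma<s-1$. It equals $n^{\gamma-(s-1)+o(1)}$ when $s-1<\gamma\le s$.

The $\ell$-th term in (b) is the contribution of the moments of order $\ell$. For $\beta\in\mathcal F_s$ and vanishing noise, it is $-\frac12\log(1-s^{1-\ell})$. The whole sum is about $0.62$ nats for $s=2$ and $0.06$ nats for $s=10$.

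A central limit theorem gives the contribution of any fixed number of moments. The difficulty is to exclude information in moments whose order grows with $n$. Part (c) shows that such information does eventually appear.

### 3.2. Groups with a Common Intercept

Let $\alpha_j=0$, and draw the $\mu_j$ independently from $N(0,\tau^2I_d)$. This is the Gaussian ensemble used by Bhowmik et al. [2016]. The signal-to-noise ratio in (2) is $\mathsf{snr}=(1+n\tau^2)/\sigma^2$. Call an estimator consistent if $\|\hat\beta-\beta\|_2\to0$ in probability.

**Theorem 3.2 (Main result 2).** *Let $\beta$ be uniform on $\mathcal F_s$. Suppose that $n\ge8$, $|\mathcal F_s|\to\infty$, $\mathsf{snr}\to\infty$ and $\Gamma=O(1)$. Put $k^*=2\log|\mathcal F_s|/\log\mathsf{snr}$ and fix $\varepsilon>0$.*

*(a) If $k\ge(1+\varepsilon)k^*$, least squares over $\mathcal F_s$ using only the means is consistent.*

*(b) If $k\le(1-\varepsilon)k^*$, no estimator using the complete marginal tables is consistent.*

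In this model, the suggestion of Bhowmik et al. thus holds for all orders simultaneously, even though the learner knows that the features are independent and Gaussian.

### 3.3. Groups with Arbitrary Intercepts

Now let the $\alpha_j$ be unknown and unrestricted. Then (2) says nothing about $\beta$.

Put $\rho=(1+\sigma^2)^{-1/2}$. Within a group, let $X_i$ be the centered column of feature $i$, and let $Y$ be $\rho$ times the centered target column. Each is a standard Gaussian vector on $V=\mathbf 1^\perp\subset\mathbb R^n$. Define

$$Q_2(v)=\frac{\|v\|_2^2-(n-1)}{\sqrt{2(n-1)}},\qquad Q_3(v)=\frac{\sum_av_a^3}{\sqrt{6(n-1)(n-2)/n}}.$$

**Key observation:** $Q_\ell$ has unit variance and lies in the $\ell$-th Hermite chaos of $V$. Therefore, for every $n\ge3$,

$$\mathbb E[Q_\ell(X_i)\mid Y]=(\rho\beta_i)^\ell\,Q_\ell(Y),\qquad \ell=2,3. \tag{4}$$

The estimator splits the groups into two halves.

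1. On the first half, let $u_i$ be the average of $Q_2(X_i)\operatorname{sign}Q_2(Y)$. Let $\hat S$ index the $s$ largest $u_i$.
2. On the second half, let $v_i$ be the average of $\rho^{-3}Q_3(X_i)Q_3(Y)$. Set $\hat\beta_i=v_i^{1/3}$ for $i\in\hat S$, and $\hat\beta_i=0$ otherwise.

**Theorem 3.3 (Main result 3).**

*(a) Let $n\ge3$ and $k\ge2$. For every unit vector $\beta$ with at most $s$ nonzero entries, and all $\mu_j,\alpha_j$,*
$$\mathbb E\|\hat\beta-\beta\|_2^2\le Cs\Big(\sqrt{\frac{\log(ed/s)}{k}}+k^{-1/3}\Big).$$

*(b) Let $n\ge8$ and $\Gamma\le s^{-2}$, and fix any $\mu_1,\dots,\mu_k$. Suppose that an estimator based on the complete tables has error at most $1/10$ with probability at least $9/10$, for every $\beta\in\mathcal F_s$ and all $\alpha_j$. Then*
$$k\ge c\,\big(s^2\log(ed/s)+s^3\big).$$

The two parts match up to a constant factor. The first term is the cost of finding the support from variances. The second is the cost of finding the signs from third moments. Releasing further moments improves neither term.

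### 3.4. Nearly Noise-Free Observations

Let

$$g(x)=\int_1^3(1-|\omega-2|)\cos(\omega x)\,d\omega=\cos(2x)\Big(\frac{\sin(x/2)}{x/2}\Big)^2 .$$

Take one group, and write $x^\circ,y^\circ$ for its centered values. For $b\in\mathcal B_s$ with support $\{i_1,\dots,i_s\}$, define

$$T(b)=\sum_{(t_0,\dots,t_s)\in[n]^{s+1}}g\Big(\frac{y^\circ_{t_0}-\sum_lb_{i_l}x^\circ_{t_l,i_l}}{\Delta}\Big).$$

Since every tuple is included, $T$ is a function of the shape.

**Theorem 3.4 (Main result 4).** *Fix $s\ge2$, $0<\varepsilon\le1$ and $C_0$. Let $d\le n^{C_0}$ and $0\le\sigma\le\Delta=n^{-(s-1)-\varepsilon}$. With probability tending to one as $n\to\infty$, uniformly over $\beta\in\mathcal B_s$, $\mu_1$ and $\alpha_1$, every maximizer of $T$ over $\mathcal B_s$ lies within distance $4\Delta$ of $\beta$.*

For fixed $s$ and arbitrary intercepts, the number of groups thus drops from $\Theta(\log d)$ to one as the noise exponent crosses $s-1$.

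## Related Work

Bhowmik et al. [2015] fit models to histograms of targets with individual-level features. With one group and arbitrarily fine bins, this is shuffled regression [Hsu et al. 2017]. Gong et al. [2026] locate its recovery threshold at $\sigma^2\asymp1/(d\log d)$ in low dimensions, using Hermite moments. Their estimators evaluate $x^\top b$ for each individual, which marginal tables do not permit.

The case $s=1$ is the broken sample problem [Bai & Hsing 2005; Jiao et al. 2025]. There the information diverges as soon as $\sigma\to0$. We follow these works in combining a second moment bound with a central limit theorem. Their second moment factors over the cycles of one permutation. Ours involves $s$ permutations and has no such factorization.

Liu & Chen [2026] study batches of marginal tables and estimate dependence from the joint fluctuations of different tables. Our estimator in Section 3.3 uses the same principle. Their bounds concern a fixed finite alphabet with cell probabilities bounded below, which excludes growing dimension and vanishing noise.

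The closest mathematical precedent is secure summation by shuffling [Ishai et al. 2006]. For shares uniform on a finite group, Balle et al. [2019] reduce a second moment to counting components of a random graph, and obtain the factor $(e/n)^{s-1}$. Our sum over components follows theirs. In their setting a connected graph contributes exactly one. For real data it contributes an inverse determinant, and controlling this is our main task. Coste et al. [2022] prove convergence in law for characteristic polynomials of sums of random permutations, but that gives no upper bound on the expected reciprocal.

The threshold $k^*$ for means alone has the form found by Reeves et al. [2019]. What is new in Theorem 3.2 is the converse for complete tables.

## 4. Discussion

### 4.1. Extensions

Theorem 3.1(a) also applies to unbalanced parameters. Partition the support into blocks $S_1,\dots,S_m$ and put $\beta'=(\|\beta_{S_1}\|_2,\dots,\|\beta_{S_m}\|_2)$. The shapes of the features in a block can be simulated from the shape of their projection on $\beta_{S_l}$, by adding independent Gaussian components. Data processing gives $\mathcal I(\beta)\le\mathcal I(\beta')$. So the bound holds with $m$ in place of $s$ whenever $\beta'\in\mathcal B_m$.

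### 4.2. Scope

We assume independent Gaussian features whose variances are common to all groups. If population variances differ between groups, those differences are a further source of information, which Theorems 3.2 and 3.3 do not address. Cross moments between variables are not part of a marginal table. The constants in our bounds are large and have not been optimized.

## 5. Conclusion and Future Work

Above the noise level $n^{-(s-1)}$, higher order marginal moments save no groups when the means can be trusted. When the means cannot be trusted, second and third moments restore recovery at the optimal rate. Below that level, one table is enough. It remains open whether the same transition holds for correlated or non-Gaussian features.

# Supplement

## A. An Inverse Determinant Bound

Let $\pi_1,\dots,\pi_s$ be independent uniform permutations of $[n]$, and let $(\Pi_if)(a)=f(\pi_i(a))$. Take weights $w_i\in[1/(\kappa s),\kappa/s]$ summing to one, and put $A=\sum_iw_i\Pi_i$. Let $\mathcal C$ be the event that the graph with edges $\{a,\pi_i(a)\}$ is connected. With $p_\ell=\sum_iw_i^\ell$, define

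$$D(r)=\det(I-rA|_V)^{-1},\qquad \Psi_n(r)=\mathbb E[1_{\mathcal C}D(r)],\qquad \Phi(r)=\prod_{\ell\ge2}(1-r^\ell p_\ell)^{-1}.$$

For $0\le r<1$ we have $D(r)=(1-r)\det(I-rA)^{-1}>0$. Since $\max_iw_i\le\min\{\kappa/s,\,1-1/(2\kappa)\}$, we also have $\Phi(r)\le1+r^2p_2+Cs^{-2}$ on $[0,1]$.

**Proposition A.1.** *For all $n\ge1$, $s\ge2$ and $1/2\le r<1$,*
$$\Psi_n(r)\le1+r^2p_2+Cs^{-2}.$$
*If $s\le n^{1/100}$, then also $\Psi_n(r)\le\Phi(r)+Cn^{-1/25}$.*

The point is uniformity as $r\uparrow1$. We first estimate power series coefficients, which handles $r$ away from one. We then control the eigenvalues of $A$ near one. The case $n=1$ is trivial, so assume $n\ge2$.

### A.1. Coefficients

Write $\det(I-rA)^{-1}=\sum_mh_mr^m$ and $D(r)=\sum_mh^V_mr^m$.

**Lemma A.2.**

*(a) For integers $q\ge1$, $\mathbb E\det(I-rA)^{-q}\le\exp((1-r)^{-q-1})$. Also $\mathbb Eh_m\le2^m$. Both hold for any number of nonnegative weights summing to one.*

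*(b) If $n$ is large and $1-r\ge n^{-1/16}/2$, then $\mathbb ED(r)\le\Phi(r)+Cn^{-1/4}$.*

*(c) $\mathbb Eh_1^V=0$, $\mathbb Eh_2^V=p_2$, and $0\le\mathbb Eh_m^V\le m(\kappa m)^ms^{-\lceil m/2\rceil}$ for $m\ge3$.*

*Proof.* (a) MacMahon's master theorem states that
$$h_m=\sum_{\nu\in\mathbb N^n,\ |\nu|=m}[z^\nu]\prod_a(Az)_a^{\nu_a}.$$
Place $\nu_a$ chips at site $a$. Each chip independently takes color $i$ with probability $w_i$ and moves to $\pi_i(a)$. The summand is the probability, given the permutations, that the new configuration is again $\nu$.

After averaging over the permutations, the new configuration is exchangeable. Call the orbit of $\nu$ under relabeling of sites its *type*. The total contribution of a type is then the probability that the type is preserved, which is at most one. Types are integer partitions of $m$, so $\mathbb Eh_m\le2^m$.

For the $q$-th power, use $q$ species of chips. Types are now multisets of nonzero vectors in $\mathbb N^q$. Hence
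$$\log\mathbb E\det(I-rA)^{-q}\le-\sum_{v\in\mathbb N^q\setminus0}\log(1-r^{|v|})\le\sum_{v\ne0}\frac{r^{|v|}}{1-r}\le(1-r)^{-q-1}.$$

(b) Let $m\le m_0=\lfloor n^{1/4}\rfloor$ and $\xi=2m_0^2/n$. The coloring splits each pile into one-color fragments. A pile of size $\ell$ stays whole with probability $p_\ell$.

Move the fragments one at a time. If $t$ piles split, the type can be preserved only if at least $t$ fragments land on a site already hit. Each does so with conditional probability at most $m/(n-m)$. This event therefore has probability at most $\binom mt(2m/n)^t\le\xi^t$.

Averaging over colorings, a type is preserved with probability at most $\prod(p_\ell+\xi)$, where the product runs over its piles of size $\ell\ge2$. Piles of size one contribute a factor $(1-r)^{-1}$ to the generating function. Using (a) at $\sqrt r$ for the terms with $m>m_0$, we obtain
$$\mathbb ED(r)\le\prod_{\ell=2}^{m_0}\big(1-r^\ell(p_\ell+\xi)\big)^{-1}+r^{m_0/2}\exp\big((1-\sqrt r)^{-2}\big).$$
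The first term is at most $\Phi(r)+Cm_0\xi$. The second is at most $\exp(-m_0n^{-1/16}/4+16n^{1/8})$.

(c) We have $h_m^V=\operatorname{tr}(P\,(A|_V)^{\otimes m})$, where $P$ projects onto symmetric tensors. Each operator $\mathbb E[\Pi_{i_1}\otimes\dots\otimes\Pi_{i_m}]$ on $V^{\otimes m}$ is an average over a group of orthogonal maps, and so is an orthogonal projection. It vanishes if some index occurs exactly once.

Thus $\mathbb Eh_m^V$ is a homogeneous polynomial in $w$ with nonnegative coefficients, and each monomial involves at most $m/2$ variables. The invariant symmetric tensors in $V^{\otimes2}$ form a line, so $\mathbb Eh_2^V=p_2$.

Since $h_m=\sum_{j\le m}h_j^V$, we have $\mathbb Eh_m^V\le2^m$ at every probability vector. Apply this to the uniform vector on $t\le m/2$ variables. The coefficients involving only those variables then sum to at most $(2t)^m\le m^m$. There are at most $ms^{\lfloor m/2\rfloor}$ such sets of variables, and each monomial is at most $(\kappa/s)^m$. ∎

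### A.2. Small Eigenvalues

For $S\subset[n]$, put $\partial S=\frac1s\sum_i|\pi_i(S)\setminus S|$. Let $B\ge0$ be the largest size of a set with $|S|\le n/2$ and $\partial S\le|S|/100$. Let $\mathcal L=I-(A+A^\top)/2$, restricted to $V$, and let $\lambda_*$ be its smallest eigenvalue.

**Lemma A.3.**

*(a) $\mathbb P(B=b)\le2^{-sb/3}$.*

*(b) On $\mathcal C$, we have $\lambda_*\ge c/(s(B+1)^2)$. Moreover, for $\lambda\le c$, at most $CB\sqrt{s\lambda}\log n$ eigenvalues of $\mathcal L$ are at most $\lambda$.*

*Proof.* (a) Fix $S$ of size $1\le b\le n/2$. The tuple $(\pi_i(S))_i$ is uniform among $\binom nb^s$ possibilities, and is determined by its symmetric differences with $S$. If $\partial S\le b/100$, these form a subset of $[s]\times[n]$ of size at most $sb/50$. Since $n/b\ge2$, the number of such subsets is at most
$$(50en/b)^{sb/50}\le(n/b)^{sb/6}\le\tbinom nb^{s/6}.$$
A union bound over $S$ gives $\binom nb^{1-5s/6}\le2^{-sb/3}$.

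(b) Let $f\in V$ be a unit vector with $\langle f,\mathcal Lf\rangle\le\lambda$. Then $\sum_i\|f-\Pi_if\|_2^2\le2\kappa s\lambda$. We use the inequality $\big|x|x|-y|y|\big|\le|x-y|(|x|+|y|)$ twice.

First, take a simple path from a maximizer of $|f|$ to a site where $f$ has the opposite sign. Summing along it and applying Cauchy–Schwarz gives
$$\|f\|_\infty^2\le\zeta:=\sqrt{8\kappa s\lambda}. \tag{5}$$

Second, we use Cheeger's level set argument. Let $v$ be $f$ minus a median of $f$, and let $u=v|v|$. Then $\|v\|_2\ge1$ and $\|u\|_\infty\le4\|f\|_\infty^2$. For $t>0$, each of the sets $\{u>t\}$ and $\{u<-t\}$ has size at most $n/2$, and so satisfies $|S|\le B+100\,\partial S$. Integrating over $0<t\le\|u\|_\infty$ gives
$$\|v\|_2^2\le8B\|f\|_\infty^2+\frac{50}s\sum_i\|u-\Pi_iu\|_1\le8B\|f\|_\infty^2+100\sqrt{2\kappa\lambda}\,\|v\|_2 .$$
For $\lambda\le1/(80000\kappa)$, it follows that
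$$1\le16B\|f\|_\infty^2. \tag{6}$$
Together, (5) and (6) give the bound on $\lambda_*$.

Now let $f_1,\dots,f_J$ be orthonormal eigenvectors with eigenvalues at most $\lambda$. Applying (5) on their span gives $\sum_jf_j(a)^2\le\zeta$ for every $a$. By Hoeffding's inequality, some choice of signs has $\|\sum_j\pm f_j\|_\infty^2\le4\zeta\log(2n)$. Normalizing this vector and applying (6) yields $J\le64B\zeta\log(2n)$. ∎

### A.3. Proof of Proposition A.1

On $\mathcal C$, every eigenvalue of $I-rA|_V$ has real part at least $\lambda_*/2$. If $ns$ is bounded, then $D(r)$ is bounded by Lemma A.3, and the claims follow by enlarging $C$. So assume that $N=\log(ns)$ is large. Put $K=N^8$ and write $r=1/(1+\eta)$.

**Step 1: a crude bound.** Define
$$\theta(t)=\operatorname{tr}e^{-t(I-A)}-ne^{-t}=e^{-t}\sum_{m\ge1}\frac{t^m\operatorname{tr}A^m}{m!}\ge0,$$
and let $\theta_V(t)=\theta(t)-1+e^{-t}\le\theta(t)$. Integrating term by term gives
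$$-\log\det(I-rA)=\int_0^\infty e^{-\eta t}\theta(t)\frac{dt}t,\qquad F(\eta):=\log D(r)=\int_0^\infty e^{-\eta t}\theta_V(t)\frac{dt}t.$$
Let $H=\int_0^K\theta(t)\,dt/t$. It is at most $e$ times the first integral at $\eta=1/K$. By Lemma A.2(a),
$$\mathbb Ee^{qH}\le\exp\big((K+1)^{3q+1}\big),\qquad q=1,2,\dots \tag{7}$$

Every real square matrix satisfies $|\operatorname{tr}e^M|\le\operatorname{tr}e^{(M+M^\top)/2}$ [Bhatia 1997, Section IX.3]. Let $J$ count the eigenvalues of $\mathcal L$ that are at most $N^{-6}$. Then
$$\theta_V(t)\le\operatorname{tr}e^{-t\mathcal L}\le Je^{-\lambda_*t}+ne^{-t/N^6}.$$
The last term has integral at most one over $[K,\infty)$. On $\mathcal C$, Lemma A.3 gives $J\le CB\sqrt s/N^2$ and $\int_K^\infty e^{-\lambda_*t}dt/t\le CN$.

Split the integrals at $K$. On $\mathcal C$, for $0<\eta\le\eta_1$, we obtain
$$F(\eta)\le H+sB/100+1, \tag{8}$$
$$F(\eta)-F(\eta_1)\le\eta_1(KH+J/\lambda_*+1)\le C\eta_1\big(KH+s^{3/2}(B+1)^3\big). \tag{9}$$
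For (9) we used $0\le e^{-\eta t}-e^{-\eta_1t}\le\eta_1t$.

By (7), (8), Lemma A.3(a) and Cauchy–Schwarz, $\mathbb E[1_{\mathcal C}D(r)^2]\le\exp(K^{13})$. Hence, for every event $\mathcal A$,
$$\mathbb E[1_{\mathcal C\cap\mathcal A}D(r)]\le\exp(K^{13}/2)\,\mathbb P(\mathcal A)^{1/2}. \tag{10}$$

**Step 2: the case $s\le n^{1/100}$.** Let $\eta_1=n^{-1/16}$. If $\eta\ge\eta_1$, apply Lemma A.2(b).

Otherwise take $\mathcal A=\{H+B>K^{14}\}$. By (7) and Lemma A.3(a), its probability is at most $\exp(-cK^{14})$. By (10), it contributes at most $1/n$. On $\mathcal C\setminus\mathcal A$, the right side of (9) is at most $n^{-1/25}$. With $r_1=1/(1+\eta_1)\le r$, Lemma A.2(b) gives
$$\Psi_n(r)\le e^{n^{-1/25}}\,\mathbb ED(r_1)+1/n\le\Phi(r)+Cn^{-1/25}.$$
Since $n^{-1/25}\le s^{-4}$, both claims follow.

**Step 3: the case $s>n^{1/100}$.** Here $s$ is large and $N\le101\log s$. The matrices $w_i\Pi_i|_V$ are independent and centered, with norm at most $\kappa/s$. The matrix Bernstein inequality [Tropp 2012, Theorem 1.6] gives $\mathbb P(\|A|_V\|>t)\le2n\exp(-cst^2)$ for $t\le1$. So $\mathcal A=\{\|A|_V\|>s^{-1/4}\}$ has probability at most $e^{-c\sqrt s}$. By (10), it contributes at most $s^{-2}$.

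Off $\mathcal A$, for complex $|z|\le2$,
$$\log|D(z)|\le\sum_{m\le500}\frac{2^m(\operatorname{tr}A^m+1)}m+\sum_{m>500}n(2s^{-1/4})^m\le-4^{500}\log\det(I-A/2)+C.$$
Lemma A.2(a) and Cauchy's estimate now give $\mathbb E[1_{\mathcal A^c}|h_m^V|]\le C2^{-m}$. We always have $|h_m^V|\le n^m$. With $m_1=\lfloor s^{1/4}\rfloor$, it follows that
$$\mathbb E[1_{\mathcal A^c}D(r)]\le\sum_{m\le m_1}r^m\,\mathbb Eh_m^V+(m_1+1)n^{m_1}\mathbb P(\mathcal A)+C2^{-m_1}.$$
By Lemma A.2(c), this is at most $1+r^2p_2+Cs^{-2}$. ∎

## B. Proof of Theorem 3.1(a) and (b)

Label the support of $\beta$ as $[s]$. Put $w_i=\beta_i^2$ and $r=\rho^2$. Represent a shape by listing each column in an independent random order. Under $P_0$, the columns $X_i$ and $Y$ are independent standard Gaussian vectors on $V$.

Let $M_\rho(u,y)$ be the Mehler kernel, that is, the density of a $\rho$-correlated standard Gaussian pair relative to an independent pair. Then
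$$L=\frac{dP_\beta}{dP_0}=\mathbb E_\pi M_\rho\Big(\sum_i\beta_i\Pi_iX_i,\ Y\Big).$$
Let $R=10\sqrt{\log(ns)}$ and $G=\{\|Y\|_\infty\le R\}$. This event has the same probability under both laws, and $\mathbb P(G^c)\le(ns)^{-40}$.

**Proposition B.1.** *For $n\ge8$, $\ \mathbb E_0[1_GL^2]\le\Psi_n(r)+C(e^{C\Gamma}-1)$.*

*Proof.* Put $U=\sum_i\beta_iX_i$ and $U'=\sum_i\beta_i\Pi_iX_i$. Given $\pi$, these are standard Gaussian vectors with cross-covariance $A|_V$. By permutation invariance,
$$\mathbb E_0[1_GL^2]=\mathbb E_\pi\mathbb E_0[1_G\,M_\rho(U,Y)M_\rho(U',Y)].$$

Fix $\pi$. Let its graph have components of sizes $m_0,\dots,m_t$, with $m_0$ the largest. Then $V=W\oplus V_0\oplus\dots\oplus V_t$. Here $V_j$ consists of the mean-zero vectors supported on component $j$, and $W$ consists of the vectors in $V$ that are constant on each component. Every $\Pi_i$ preserves these spaces. The event $G$ implies $\|Y_W\|_\infty\le R$. After replacing $G$ by this larger event, the expectation factors over the spaces.

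*The factor from $V_j$.* Integrating out $Y$ leaves $\mathbb EM_r(U,U')$. In Mehler's expansion, the term of degree $m$ has expectation $r^m$ times the trace of $A^{\otimes m}$ on symmetric tensors over $V_j$. The factor is therefore $\det(I-rA|_{V_j})^{-1}$.

*The factor from $W$.* Here $U'=U$ and $\dim W=t$. In one dimension, with $\varphi$ the standard normal density,
$$\varphi(y)\int M_\rho(u,y)^2\varphi(u)\,du=\varphi(y)\frac{e^{ry^2/(1+r)}}{\sqrt{1-r^2}}\le\frac1{\sqrt{2\pi(1-r^2)}}.$$
The set $\{y\in W:\|y\|_\infty\le R\}$ has volume at most $\sqrt{n/m_0}\prod_{j\ge1}2R\sqrt{m_j}$. Also $n/m_0\le2^t$ and $1-r^2\ge3\sigma^2/4$. So the factor is at most $\prod_{j\ge1}(2R/\sigma)\sqrt{m_j}$.

*Summing over $\pi$.* The case $t=0$ contributes at most $\Psi_n(r)$. For $t\ge1$, all the permutations preserve each block of a given partition with probability $\binom n{m_0,\dots,m_t}^{-s}$. Their restrictions to the blocks are then independent and uniform. By Proposition A.1, the determinants contribute $\prod_j\Psi_{m_j}(r)\le C^{t+1}$.

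Since $n!/m_0!\ge(n/e)^{n-m_0}$, the multinomial coefficient is at least $\prod_{j\ge1}a_{m_j}^{-1}$, where $a_m=m!\,(e/n)^m$. The total for $t\ge1$ is thus at most
$$C\sum_{t\ge1}\frac1{t!}\Big(\frac{CR}\sigma\sum_{1\le m\le n/2}\sqrt m\,a_m^{s-1}\Big)^t .$$
For $n\ge8$ and $m\le n/2$, Stirling's bound gives
$$a_m/a_1\le m^{3/2}(m/n)^{m-1}\le\min\{1,\,m^{3/2}2^{1-m}\}.$$
The inner sum is therefore at most $C(e/n)^{s-1}$. ∎

**Proof of (a).** We have $\mathcal I(\beta)=\mathbb E_0[L\log L]$. By Jensen's inequality and Propositions A.1 and B.1,
$$\mathbb E_0[1_GL\log L]\le\mathbb P(G)\log\frac{\mathbb E_0[1_GL^2]}{\mathbb P(G)}\le C(1/s+\Gamma).$$
By convexity,
$$0\le\mathbb E_0[L\log L\mid Y]\le\mathrm{KL}\big(N(\rho Y,(1-r)I)\,\|\,N(0,I)\big)\le\tfrac12\|Y\|_2^2+\tfrac n2\log\tfrac1{1-r}.$$
Since $\log(1/\sigma)\le\Gamma+s\log n$, the event $G^c$ contributes at most $C(ns)^{-10}(1+\Gamma)$. ∎

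**Proof of (b).** Fix $m$. Let $Z$ collect the statistics $(n\,\ell!)^{-1/2}\sum_a\mathrm{He}_\ell(v_a)$, for $2\le\ell\le m$ and $v\in\{X_1,\dots,X_s,Y\}$, where $\mathrm{He}_\ell$ is the monic Hermite polynomial. For $\ell\ge2$, centering a column changes this statistic by $o_P(1)$.

By the central limit theorem, $Z$ converges under $P_0$ to a standard Gaussian law $\mathsf P_0$. Under $P_\beta$ it converges to a Gaussian law $\mathsf P$ with unit variances. The only nonzero correlations are $(\rho\beta_i)^\ell$, between the order-$\ell$ statistics of $X_i$ and $Y$. Here and below, $\rho$ and $r$ take their limiting values.

Put $L_m=d\mathsf P/d\mathsf P_0$ and $\Phi_m=\prod_{\ell=2}^m(1-r^\ell p_\ell)^{-1}$. A Gaussian computation gives $\mathsf P_0[L_m^2]=\Phi_m$ and $\mathsf P_0[L_m\log L_m]=\frac12\log\Phi_m$. For bounded continuous $f\ge0$, Propositions A.1 and B.1 give
$$\limsup\mathbb E_0\big(1_GL-f(Z)\big)^2\le\Phi(r)-2\mathsf P[f]+\mathsf P_0[f^2]=\Phi(r)-\Phi_m+\mathsf P_0[(f-L_m)^2].$$

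The map $f\mapsto\mathbb E[f\log f]$ is uniformly continuous on $L^2$-bounded sets of nonnegative functions, with a modulus independent of the probability space. Let $f\to L_m$ in $L^2(\mathsf P_0)$, and then let $m\to\infty$. This gives $\mathbb E_0[1_GL\log L]\to\frac12\log\Phi(r)$. The contribution of $G^c$ vanishes, as shown in (a). ∎

## C. Proofs of Theorems 3.2 and 3.3

Let $\delta\le1/10$. Two points of $\mathcal F_s$ in a ball of radius $\delta$ differ in at most $x=4\delta^2s$ coordinates. Since $|\mathcal F_s|\ge(2d/s)^s$, such a ball contains at most $(2ed/x)^x\le|\mathcal F_s|^{\vartheta(\delta)}$ points, where $\vartheta(\delta)=4\delta^2\log_2(e/(2\delta^2))$. Note that $\vartheta(1/10)<1/3$.

If $\beta$ is uniform on $\mathcal F_s$ and an estimator has error at most $\delta$ with probability $p$, Fano's inequality gives
$$I(\beta;\text{data})\ge p\,(1-\vartheta(\delta))\log|\mathcal F_s|-\log2. \tag{11}$$

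**Proof of Theorem 3.2.** For (b), consistency and (11) force $I(\beta;\text{tables})\ge(1-o(1))\log|\mathcal F_s|$. By (2), (3) and Theorem 3.1(a), this information is at most $k(\frac12\log(1+\mathsf{snr})+O(1))$. The two bounds contradict $k\le(1-\varepsilon)k^*$.

For (a), scale the residuals in (2) by $\sqrt n/\sigma$. At $\beta$, their squared norm is at most $k\log\mathsf{snr}$ with probability tending to one. If $\|b-\beta\|_2^2\ge1/\log\mathsf{snr}$, the residuals at $b$ are independent centered Gaussians with variance at least $\mathsf{snr}/\log\mathsf{snr}$. Since $\mathbb P(\chi_k^2\le kx)\le(ex)^{k/2}$, the probability that any such $b$ meets the same bound is at most
$$|\mathcal F_s|\,\big(e\log^2\mathsf{snr}/\mathsf{snr}\big)^{k/2}\to0 .\qquad∎$$

**Proof of Theorem 3.3(a).** By Gaussian hypercontractivity, $Q_2$ is subexponential and $Q_3$ has bounded fourth moment, uniformly in $n$. In particular, $\mathbb E|Q_2|\ge c$.

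By (4), $v_i$ has mean $\beta_i^3$ and variance at most $C/k$. It is independent of $\hat S$. Since $|x-y|^3\le4|x^3-y^3|$, the expected squared error on $\hat S$ is at most $Csk^{-1/3}$.

For the error off $\hat S$, put $q=2\log(ed/s)$. This error is at most one, so we may assume $q\le k$. By (4), the variables $e_i=u_i/(\rho^2\,\mathbb E|Q_2|)-\beta_i^2$ are centered. Bernstein's inequality gives $\|e_i\|_{L^q}\le C\sqrt{q/k}$.

Pair each missed index $i$ of the support with a distinct selected index $i'$ outside the support. Then $\beta_i^2\le|e_i|+|e_{i'}|$. Hölder's inequality gives
$$\mathbb E\sum_{i\notin\hat S}\beta_i^2\le(2s)^{1-1/q}\Big(\sum_i\mathbb E|e_i|^q\Big)^{1/q}\le Cs\sqrt{q/k}.\qquad∎$$

**Proof of Theorem 3.3(b).** Draw the $\alpha_j$ independently from a centered Gaussian law whose variance tends to infinity. Then $I(\beta;\text{means})\to0$. By (3), (11), Theorem 3.1(a) and $|\mathcal F_s|\ge4$,
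$$Ck/s\ge0.1\log|\mathcal F_s|\ge0.1\,s\log(2d/s).$$
This gives the first term.

For the second term, fix the support $[s]$ and draw the signs uniformly. We construct one law that is close to every $P_\beta$. The function
$$\tilde L=1+\frac rs\,Q_2(Y)\sum_{i\le s}Q_2(X_i)$$
does not depend on the signs. By (4), $\mathbb E_0[L\tilde L]=\mathbb E_0\tilde L^2=1+r^2/s$. Also $|\mathbb E_\beta[1_{G^c}\tilde L]|\le C\,\mathbb P(G^c)^{1/2}$. Since $p_2=1/s$ and $\Gamma\le s^{-2}$, Propositions A.1 and B.1 give
$$\mathbb E_0(1_GL-\tilde L)^2\le Cs^{-2}.$$

Put $\bar L=\max\{\tilde L,1/2\}$. Then $\mathbb E_0(\bar L-\tilde L)^2\le4\,\mathbb E_0(\tilde L-1)^4\le Cs^{-2}$, and so $1\le\mathbb E_0\bar L\le1+C/s$. Let $\bar P$ have density $\bar L/\mathbb E_0\bar L$ with respect to $P_0$. This density is bounded below. Consequently
$$\mathrm{KL}\big(P_\beta(\cdot\mid G)\,\|\,\bar P\big)\le\chi^2\big(P_\beta(\cdot\mid G)\,\|\,\bar P\big)\le Cs^{-2}.$$

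We may assume $k\le s^3$. Conditioning every group on $G$ then lowers the success probability by at most $1/100$. Applying (11) with $d=s$ gives $Ck/s^2\ge(0.59s-1)\log2\ge cs$. ∎

## D. Proofs of Theorems 3.4 and 3.1(c)

In this section, constants may depend on $s$. Take $\mu_1=0$ and $\alpha_1=0$, which does not change the shape. For $b\in\mathcal B_s$, $u\in\mathbb R$ and $t\in[n]^{s+1}$, put
$$R_t=y_{t_0}-\sum_lb_{i_l}x_{t_l,i_l},\qquad g_t=g\big((R_t-u)/\Delta\big).$$
Call $t$ *mixed* if its entries are not all equal.

Suppose individual $a$ occurs in a mixed tuple $t$. Given all other individuals, $R_t$ is Gaussian with variance at least $1/(\kappa s)$. Indeed, if $t_0\ne a$, some term $b_ix_{a,i}$ is present. If $t_0=a$, at most $s-1$ features of $a$ are subtracted, so some term $\beta_ix_{a,i}$ of $y_a$ is untouched.

The function $g$ is integrable, satisfies $|g|\le1$, and has no frequency below one. Hence
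$$\mathbb E\big[|g_t|\,\big|\,\text{all but }a\big]\le C\Delta,\qquad\big|\mathbb E[g_t\mid\text{all but }a]\big|\le e^{-c/\Delta^2}. \tag{12}$$

**Proof of Theorem 3.4.** Expand the $2q$-th moment of $\sum_{t\text{ mixed}}g_t$ as a sum over sequences of $2q$ tuples. If some individual occurs in only one of the tuples, the term has absolute value at most $e^{-c/\Delta^2}$, by (12).

Otherwise the sequence involves $v\le q(s+1)$ individuals. At least $v/(s+1)$ of its tuples contain an individual absent from all earlier tuples. Bound the other factors by one, and integrate these factors in reverse order using (12). The term is at most $(C\Delta)^{v/(s+1)}$. There are at most $C_qn^v$ such sequences, and $n^{s+1}\Delta\ge1$. Therefore
$$\mathbb E\Big(\sum_{t\text{ mixed}}g_t\Big)^{2q}\le C_q(n^{s+1}\Delta)^q=C_q\,n^{(2-\varepsilon)q}.$$

The $n$ unmixed terms are independent and bounded, with common mean
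$$\psi(b,u)=\int_1^3(1-|\omega-2|)\cos(\omega u/\Delta)\exp\Big(-\frac{\omega^2(\|b-\beta\|_2^2+\sigma^2)}{2\Delta^2}\Big)d\omega.$$
Thus, for every fixed $\delta>0$, the probability that $|n^{-1}\sum_tg_t-\psi(b,u)|>\delta$ decays faster than any power of $n$.

With probability tending to one, all features are at most $n$ in absolute value. On that event, both functions are Lipschitz in $(b,u)$ on each support, with constants polynomial in $n$. A union bound over a net of polynomial size gives
$$\sup_{b\in\mathcal B_s,\ |u|\le1}\Big|\frac1n\sum_tg_t-\psi(b,u)\Big|\to0\quad\text{in probability}.$$

The statistic $T(b)$ equals $\sum_tg_t$ at $u=\bar y-b^\top\bar x$. With probability tending to one, this $u$ lies in $[-1,1]$ for all $b$. At $b=\beta$ it equals $\sigma\bar\epsilon=o_P(\Delta)$, so $\psi\ge e^{-9/2}-o_P(1)$. If $\|b-\beta\|_2\ge4\Delta$, then $\psi\le e^{-8}$. The theorem follows. ∎

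**Proof of Theorem 3.1(c).** Let $\mathcal M$ be the uncentered table of the features. The means are independent of the shapes, and the $y_a$ are independent of each other. Hence
$$\mathcal I(\beta)+\tfrac12\log(1+\sigma^{-2})=I(y_1,\dots,y_n;\mathcal M)\ge n\,I(y_1;\mathcal M). \tag{13}$$

Take $b=\beta$, $u=0$ and $\Delta=\sigma$. The sum $S=\sum_{t:\,t_0=1}g_t$ is a function of $(y_1,\mathcal M)$. Let $P$ be the joint law of this pair, and let $P'$ be the product of its marginals.

Under $P$, the one unmixed tuple has mean at least $e^{-9/2}$, so $\mathbb E_PS\ge e^{-9/2}-o(1)$. By (12), a pair of mixed tuples contributes negligibly to $\mathbb E_PS^2$ unless both involve the same individuals. There are at most $Cn^s$ such pairs, each contributing at most $C\sigma$. Since $\sigma n^s\ge1$, we get $\mathbb E_PS^2\le C\sigma n^s$.

Under $P'$, the target comes from an additional individual, so every tuple is mixed. The same argument gives $\mathbb E_{P'}S=o(1)$ and $\mathbb E_{P'}S^2\le C\sigma n^s$. By Cauchy–Schwarz,
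$$I(y_1;\mathcal M)\ge\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\ge\frac{(\mathbb E_PS-\mathbb E_{P'}S)^2}{2(\mathbb E_PS^2+\mathbb E_{P'}S^2)}\ge\frac c{\sigma n^s}.$$
Insert this into (13) and use $\frac12\log(1+\sigma^{-2})\le s\log n+1$. ∎
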